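# Optimal convergence rate of self-tuned graph Laplacians: the role of the symmetrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-tuned graph affinity has the form $W_{ij}=k_0(\|x_i-x_j\|^2/\phi(\sigma_i,\sigma_j)^2)$, where $\sigma_i$ is a bandwidth attached to the sample $x_i$ and $\phi$ is symmetric. For $N$ i.i.d. samples on a $d$-dimensional manifold, Cheng, Tan and Wu proved that $k$NN bandwidths and a differentiable $\phi$ give the pointwise rate $N^{-2/(d+6)}$, up to a logarithm. We ask how far other bandwidths can improve this rate, and find that the answer depends on $\phi$. For a smooth kernel and a class of $\phi$ containing the geometric mean, the bandwidths alone can cancel the sampling noise. A data-driven choice converges to the Laplace–Beltrami operator at the rate $N^{-2/d+o(1)}$. When the density is $C^5$, it converges to the density-weighted operators with exponent $\min\{4/(d+10),2/d\}$. No graph with non-negative weights has better exponents. For the min and max symmetrizations of classical $k$NN graphs, on the sphere of dimension $d\ge3$ with a Gaussian kernel, no choice of bandwidths has an exponent above $\frac{2}{d+6}\cdot\frac{d+1}{d-1}$.

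## 1 Introduction

Graph Laplacians turn a point cloud into a discrete diffusion operator, on which spectral embedding and clustering are based. Let $x_1,\dots,x_N$ be i.i.d. samples from a density $p$ on a $d$-dimensional manifold $\mathcal M\subset\mathbb R^m$. An adaptive affinity gives each sample its own length scale $\sigma_i>0$ and sets

$$W_{ij}=k_0\left(\frac{\|x_i-x_j\|^2}{\phi(\sigma_i,\sigma_j)^2}\right).\tag{1}$$

Usually $\sigma_i$ is a multiple of the distance from $x_i$ to its $k$-th nearest neighbor ($k$NN). Classical $k$NN graphs use $\phi=\max$ or $\phi=\min$. The self-tuned kernel of Zelnik-Manor and Perona [2] uses $\phi(u,v)=\sqrt{uv}$.

Cheng, Tan and Wu [1] studied (1) with $k$NN bandwidths and general $\phi$. For differentiable $k_0$ and $\phi$, $p\in C^5$ and test functions in $C^4$, they obtained the pointwise error $O(N^{-2/(d+6)}\sqrt{\log N})$. Within their class, $\phi$ enters only the constants. Their proof replaces the $k$NN bandwidth by a deterministic function, so the bound retains the variance error of a fixed-bandwidth kernel.

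We keep the affinity (1) and ask what the best bandwidths can achieve. The freedom looks small: each vertex has one parameter, while accuracy imposes conditions on the first, second and third moments of its edges. Our results are as follows.

- For $\phi(u,v)=\sqrt{uv}$, and more generally under Assumption 3, there are bandwidths for which the error is $O(N^{-2/d+\eta})$ at all vertices, for any $\eta>0$ (Theorem 3.1).
- The bandwidths can be chosen from the data without knowing $\mathcal M$ or $p$. If the limiting operator depends on $p\in C^5$, this adds an error of $(\log N/N)^{4/(d+10)}$ (Theorem 3.2). Both terms are necessary, up to the factor $N^\eta$ (Theorem 4.2).
- For $\phi=\min$ or $\max$, the Gaussian kernel and uniform samples on $S^d$ with $d\ge 3$, every choice of bandwidths is slower by a power of $N$ (Theorem 4.1).

The three usual symmetrizations belong to the family

$$\phi_\alpha(u,v)=\max\{u,v\}^{1-\alpha}\min\{u,v\}^{\alpha},\qquad 0\le\alpha\le1.\tag{2}$$

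In the setting of the last item, the best exponent is therefore $2/d$ exactly when $0<\alpha<1$. Only $\phi_{1/2}$ is differentiable, so differentiability is not what decides the optimal rate.

**Notation.** Constants $c,C$ and those in $O(\cdot)$ do not depend on $N$, the sample or the evaluation point. An estimate holds *with high probability* (w.h.p.) if, for each fixed $A$, it holds with probability at least $1-N^{-A}$ for large $N$. Constants may depend on $A$. We write $\mu_N=N^{-1}\sum_i\delta_{x_i}$, and $B(z,r)$ is a geodesic ball when $z\in\mathcal M$.

### 1.1 Related works

**Convergence of graph Laplacians.** The kernel expansion of [3] and the variance estimate of [4] give the rate $N^{-2/(d+6)}$ for a fixed bandwidth. Classical $k$NN graphs were shown to have the rate $N^{-1/(d+4)}$ in [5], and self-tuned kernels were analyzed in [6] before [1]. The rate of [1] is the fastest pointwise rate that we have found in the literature for (1), and the same exponent serves as the benchmark in the recent work [7]. Minimax rates for eigenpairs, which concern a different loss, are obtained in [8, 9].

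**Designed weights and bandwidths.** Meshfree methods obtain positive stencils by solving a linear program for each row [10]. Those weights are generally neither symmetric nor given by a kernel. Reweighting random nodes can also beat the Monte Carlo rate of integration [11, 12], and our pilot estimator builds on the inverse-density weights of [11]. The affinity (1) has no free edge or vertex weights. In density estimation, Abramson [13] used variable bandwidths to cancel bias. Here they cancel variance.

**Selecting subsets of a sample.** Weighted cubatures can be extracted from random samples [14]. We need equal weights. To obtain them we combine linear-algebraic rounding, as in [15], with the fact that random subset sums approximate prescribed targets very accurately [16]. We prove the version we need by a Fourier argument in the spirit of [17].

### 1.2 Preliminaries

**Assumption 1 (Data).** $\mathcal M\subset\mathbb R^m$ is a smooth, compact, connected $d$-dimensional submanifold without boundary. The density $p$, taken with respect to the volume $dV$, is $C^1$, and $0<p_{\min}\le p\le p_{\max}$.

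**Graph Laplacians.** A *positive stencil* is an operator $Lf(x_i)=\sum_jA_{ij}(f(x_j)-f(x_i))$ with $A_{ij}\ge0$. To the affinity (1) we associate

$$L_\sigma f(x_i)=2d\,\frac{\sum_jW_{ij}(f(x_j)-f(x_i))}{\sum_jW_{ij}\|x_j-x_i\|^2},\tag{3}$$

with the value zero if the denominator vanishes. It differs from the un-normalized and random-walk Laplacians of $W$ by a scalar factor in each row. Our lower bounds allow every choice of these factors.

**Limiting operators and error.** For a positive function $q$ and for $\beta\in\mathbb R$, let

$$\mathcal A_q=\Delta+2\nabla\log q\cdot\nabla,\qquad \mathcal L_{p,\beta}=\mathcal A_{p^{\beta/2}}=\Delta+\beta\,\nabla\log p\cdot\nabla .$$

The limits $\mathcal L_p$ and $\Delta_p$ in [1] correspond to $\beta=1-2/d$ and $\beta=1$. We measure the error by

$$\mathrm{Err}(L,\mathcal A)=\max_{i\le N}\ \sup_{\|f\|_{C^4}\le1}|Lf(x_i)-\mathcal Af(x_i)|.$$

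Let $\Pi$ be the set of monomials on $\mathbb R^m$ of degree at most four. A *test polynomial* is a linear combination of them with $O(1)$ coefficients.

**Assumption 2 (Kernel).** $k_0:[0,\infty)\to[0,\infty)$ is smooth and not identically zero, and $|k_0^{(l)}(r)|\le C_le^{-cr}$ for all $l\ge0$.

The Gaussian $k_0(r)=e^{-r}$ is an example. We put $m_0=\int_{\mathbb R^d}k_0(|v|^2)\,dv$ and $m_2=\int_{\mathbb R^d}v_1^2k_0(|v|^2)\,dv$.

## 2 Refined partition of the sample

This section provides two tools. The first replaces $\mu_N$ by a smooth density. The second splits the sample into classes that imitate prescribed densities. Assumptions 1 and 2 are in force, and the proofs are in Appendix A.

### 2.1 A high-order density estimate

Fix $J\ge2$. Choose $\zeta_1,\dots,\zeta_J$ with $\sum_a\zeta_a=1$ and $\sum_a\zeta_aa^j=0$ for $1\le j<J$. Define

$$u_h(x)=\frac1{m_0}\sum_{a=1}^J\zeta_a(ah^2)^{-d/2}\int k_0\left(\frac{\|x-y\|^2}{ah^2}\right)d\mu_N(y).$$

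**Lemma 2.1.** Let $h=h_N\to0$.

(i) For every sample and every $g\in C^{2J}$,
$$\Big|\int g\,d\mu_N-\int g\,u_h\,dV\Big|\le Ch^{2J}\|g\|_{C^{2J}}.$$

(ii) Suppose $Nh^d\ge\log N$ and $p\in C^s$ for an integer $1\le s\le2J$. Put $v_h=\sqrt{\log N/(Nh^d)}$. Then w.h.p.
$$\|u_h-p\|_\infty\le C(h^s+v_h),\qquad \|u_h\|_{C^l}\le Ch^{-l}\quad(l\le2J),$$
and, for all $f\in\Pi$ and $x\in\mathcal M$,
$$\Big|h^{-d}\int k_0\Big(\frac{\|x-y\|^2}{h^2}\Big)(f(y)-f(x))\,(d\mu_N-p\,dV)(y)\Big|\le Chv_h .$$

### 2.2 Equal-weight classes

Let $\lambda=N^{\eta'}$ with $0<\eta'<1/d$, and define the scales

$$\ell_j=\lambda^jN^{-1/d},\qquad j\in\mathbb R.$$

An index $i$ is *crowded* if $\|x_i-x_j\|<\ell_{-1}$ for some $j\ne i$.

**Proposition 2.2.** Fix $\eta'$, $J\ge2$ and $c_0>0$. W.h.p., the following holds simultaneously for all measurable $\theta_0,\dots,\theta_J$ satisfying

$$\theta_a\ge c_0,\qquad \sum_a\theta_a\le p-c_0,\qquad N\int\theta_a\,dV\in\mathbb Z .$$

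There are disjoint sets $S_0,\dots,S_J\subset\{1,\dots,N\}$, with every crowded index in $S_0$, such that

$$\Big|\frac1N\sum_{i\in S_a}g(x_i)-\int g\,\theta_a\,dV\Big|\le C\ell_1^{2J}\|g\|_{C^{2J}}\qquad\text{for all } a \text{ and all } g\in C^{2J}.\tag{4}$$

*Remark 2.1.* For large $J$, the error in (4) is far below the weight $1/N$ of one sample. Because the statement is simultaneous, the $\theta_a$ may depend on the sample.

## 3 Graph Laplacian pointwise convergence

The proofs for this section are in Appendix B.

### 3.1 Assumption on the symmetrization

**Assumption 3.** $\phi:(0,\infty)^2\to(0,\infty)$ is continuous, symmetric and homogeneous of degree one, with $\phi(1,1)=1$. Moreover:

(i) $\phi(1,v)\to0$ as $v\to0$;

(ii) for some $\alpha\in(0,1)$ and $c>0$, $\phi(1,v)\ge cv^\alpha$ on $(0,1]$.

Thus two very different bandwidths combine into a scale far from both.

*Example.* The geometric mean, the logarithmic mean, and every $\phi_\alpha$ in (2) with $0<\alpha<1$ satisfy Assumption 3. The maximum violates (i), and the minimum violates (ii).

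### 3.2 Rate with optimized bandwidths

**Theorem 3.1 (Existence of fast bandwidths).** Under Assumptions 1–3, let $q\in C^3(\mathcal M)$ be positive and let $\eta>0$. W.h.p. there is $\sigma\in(0,\infty)^N$, taking $O(1)$ distinct values, such that

$$\mathrm{Err}(L_\sigma,\mathcal A_q)\le CN^{-2/d+\eta}.$$

Let $\mathcal P_s(\Lambda)$ be the set of densities on $\mathcal M$ with $\|p\|_{C^s}\le\Lambda$ and $p\ge1/\Lambda$.

**Theorem 3.2 (Data-driven bandwidths).** Under Assumptions 1–3, fix $\beta\in\mathbb R$ and an integer $s\ge3$. There is a measurable rule $\hat\sigma(x_1,\dots,x_N)$, which uses only $d,s,\beta,k_0,\phi$, with the following property. For every $\eta>0$, w.h.p. and uniformly over $p\in\mathcal P_s(\Lambda)$,

$$\mathrm{Err}(L_{\hat\sigma},\mathcal L_{p,\beta})\le C\left(N^{-2/d+\eta}+|\beta|\Big(\frac{\log N}{N}\Big)^{\frac{s-1}{2s+d}}\right).\tag{5}$$

*Remark 3.1 (Comparison with [1]).* The regularity of $p$ assumed in [1] is $s=5$. For both $\mathcal L_p$ and $\Delta_p$, (5) then gives the exponent $\min\{4/(d+10),2/d\}$, which exceeds $2/(d+6)$ in every dimension. On surfaces $\mathcal L_p=\Delta$, and its rate improves from $N^{-1/4}$ to $N^{-1+o(1)}$.

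### 3.3 Proof overview

The construction for Theorem 3.1 has three steps.

**Step 1. Remove the edges between ordinary vertices.** The vertices of one class, the *hubs*, receive a large bandwidth. All other vertices receive bandwidths below their mutual distances. By Assumption 3, these vertices are still joined to many hubs, while their affinities to each other are negligible.

**Step 2. Make the hubs a cubature.** Proposition 2.2 selects hubs that imitate a multiple of $q$. The row of every other vertex is then accurate over a whole range of values of its bandwidth.

**Step 3. Cancel the noise in the rows of the hubs.** Step 2 leaves the other bandwidths free. We put the high-frequency part of the noise into one class, which the hubs see through a wide kernel that averages it out. We distribute the low-frequency part, with signed coefficients, among $J$ classes that are seen through narrow kernels. Their contributions cancel by Richardson extrapolation. The signs affect only the sizes of the classes, so all edge weights remain non-negative.

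For Theorem 3.2, we fit $\sigma$ to a pilot estimate of $\mathcal L_{p,\beta}$ on the finite set $\Pi$.

## 4 Lower bounds

The proofs for this section are in Appendix C.

### 4.1 The min and max symmetrizations

**Theorem 4.1.** Let $d\ge3$, let $p$ be uniform on the unit sphere $S^d$, and let $k_0(r)=e^{-r}$. Let $\phi$ be $\min$ or $\max$, and fix

$$\gamma>\gamma_d:=\frac2{d+6}\cdot\frac{d+1}{d-1}.$$

With probability tending to one, simultaneously for all $\sigma\in(0,\infty)^N$ and all $Z_1,\dots,Z_N\ge0$, the stencil $L$ with $A_{ij}=Z_iW_{ij}$ satisfies $\mathrm{Err}(L,\Delta)>N^{-\gamma}$.

A constant bandwidth gives the exponent $2/(d+6)$ [4]. For min and max, the best exponent therefore lies in $[2/(d+6),\gamma_d]$, and $\gamma_d<2/d$. On $S^4$, for example, it is at most $1/3$, whereas the geometric mean attains $1/2$ with the same kernel and the same samples.

### 4.2 Arbitrary affinities

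The next bounds follow from standard arguments: Korovkin-type saturation of positive operators, and the construction behind Stone's rates [18]. We include them to show that Section 3 is sharp.

**Theorem 4.2.** Under Assumption 1, the following hold for large $N$.

(i) For any positive $q\in C^1$, with probability at least $1/2$, every positive stencil $L$ satisfies $\mathrm{Err}(L,\mathcal A_q)\ge cN^{-2/d}$.

(ii) Let $\beta\ne0$, let $s\ge3$ be an integer, and let $\Lambda$ be large enough in terms of $\mathcal M$. For any matrix $L$ computed from the sample, there is $p\in\mathcal P_s(\Lambda)$ under which, with probability at least $1/4$,
$$\mathrm{Err}(L,\mathcal L_{p,\beta})\ge c(\log N/N)^{(s-1)/(2s+d)}.$$

Thus (5) is optimal up to $N^\eta$. When $s=5$, $\beta\ne0$ and $d\le9$, the optimal rate is exactly $(\log N/N)^{4/(d+10)}$, and a self-tuned kernel attains it.

## 5 Discussion

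**Nature of the bandwidths.** The bandwidths of Theorem 3.1 are not $k$NN distances, and they differ by powers of $N$ between nearby points. The rule in Theorem 3.2 is a search, for which we claim no efficient algorithm. We also use a smooth kernel, where [1] needs only three derivatives. The results describe the limits of the model (1) and do not change the analysis of the particular estimator in [1].

**Other symmetrizations.** The arithmetic and quadratic means allowed in [1] are covered by neither Theorem 3.1 nor Theorem 4.1. Their optimal exponents remain open, as does the exact exponent for min and max.

## Appendix A. Proofs in Section 2

Assumption 2 implies, for $0<t\le1$ and derivatives in either variable,

$$\big|\nabla^l\,k_0(\|x-y\|^2/t)\big|\le C_lt^{-l/2}e^{-c\|x-y\|^2/t}.\tag{A.1}$$

**Proof of Lemma 2.1.** With $G_t$ as in Lemma D.1, put $K_h=m_0^{-1}\sum_a\zeta_aG_{ah^2}$. That lemma and the choice of the $\zeta_a$ give $\|K_hg-g\|_\infty\le Ch^s\|g\|_{C^s}$ for $1\le s\le2J$. The kernel is symmetric, so $\int g\,u_h\,dV=\int K_hg\,d\mu_N$. This proves (i). Since $\mathbb Eu_h=K_hp$, it also bounds the bias in (ii).

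The variable $h^{-d}k_0(\|x-x_i\|^2/h^2)$ has size and variance $O(h^{-d})$. After multiplication by $f(x_i)-f(x)$, it has size $O(h^{1-d})$ and variance $O(h^{2-d})$. Bernstein's inequality gives deviations $Cv_h$ and $Chv_h$ at all points of an $N^{-C}$-net of $\mathcal M$, and (A.1) extends these bounds to all $x$.

The same argument shows that $h^{-d}\int e^{-c\|x-y\|^2/h^2}d\mu_N(y)\le C$ for all $x$. Together with (A.1), this bounds $\|u_h\|_{C^l}$. ∎

**Proof of Proposition 2.2.** Write $\ell=\ell_1$, $n=N\ell^d=\lambda^d$ and $\delta=\ell^{2J}$. Take a maximal $2\ell$-separated subset of $\mathcal M$ and its Voronoi partition. There are $O(\ell^{-d})$ cells. The cell $Q$ with center $z$ satisfies $B(z,\ell)\subset Q\subset\bar B(z,2\ell)$.

On $\bar B(z,4\ell)$ we use the coordinates $v=\exp_z^{-1}(y)/\ell$. Let $P(y)\in\mathbb R^D$ list the monomials in $v$ of degrees $1,\dots,2J-1$, and let $\bar P=(1,P)$. Then $|\bar P|\le C_1$ for a constant $C_1=C_1(d,J)$. Put

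$$R=2C_1(J+1)(D+1).$$

We will match the moments $\bar P$ in each cell to accuracy $\delta$. None of the events used below involves the $\theta_a$.

*Step 1. W.h.p., each cell has at most $\log^2N$ crowded points.* W.h.p., $B(z,3\ell)$ contains at most $C_2n$ samples. Call $i$ *late* if at most $C_2n$ of $x_1,\dots,x_{i-1}$ lie in this ball and one of those is within $\ell_{-1}$ of $x_i$. Given the earlier samples, this has probability at most $Cn\ell_{-1}^d=C/N$. The number of late indices is thus dominated by $\mathrm{Bin}(N,C/N)$, and is at most $\log N$ w.h.p.

Likewise, w.h.p. at most $\log N$ samples lie within $\ell_{-1}$ of any sample. Every crowded point of $Q$ is within $\ell_{-1}$ of a late point, possibly itself. The claim follows.

*Step 2. Reserves for the final correction.* For a constant $T$, fix disjoint deterministic index sets $I_{a,r}$, for $0\le a\le J$ and $1\le r\le T$, each of size $N_1=\lfloor Nn^{-1/2}\rfloor$. We claim that $T$ and $y_*\in\mathbb R^D$ can be chosen independently of $N$ so that the following holds w.h.p.

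> For every $Q$, every $a$ and every $y$ with $|y-y_*|\le R$, there are uncrowded $i_r\in I_{a,r}$ with $x_{i_r}\in Q$ and $\big|\sum_{r=1}^TP(x_{i_r})-y\big|\le\delta$.

Let $\chi$ be a smooth probability density with compact support in $\{|v|<1\}$. Let $\nu$ be the law of the vector of monomials under $\chi$. A smooth compactly supported measure on a submanifold of finite type $k$ has Fourier transform $O(|\xi|^{-1/k})$ [19, Ch. VIII, Theorem 2]. Here the type is below $2J$, because $\xi\cdot P$ is a non-constant polynomial of degree below $2J$ whenever $\xi\ne0$. Hence

$$|\hat\nu(\xi)|\le C(1+|\xi|)^{-1/(2J)}.$$

For $T_0=2JD+1$, the convolution $\nu^{*T_0}$ therefore has a continuous density. This density is positive on some open ball, with center $y_0$ and radius $\rho$. For $T=jT_0$, the continuous density $F_0$ of $\nu^{*T}$ is positive on the open ball with center $y_*=jy_0$ and radius $j\rho$. Choose $j\ge2$ so that $j\rho>R+1$ and $n^{-T/5}\delta^{-D}\to0$.

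Let $\chi_Q\le C\ell^{-d}$ be the probability density on $Q$ that corresponds to $\chi(v)\,dv$. Define

$$\nu_r=\frac1{N_1}\sum_{\substack{i\in I_{a,r}\text{ uncrowded}\\ x_i\in Q}}\frac{\chi_Q(x_i)}{p(x_i)}\,\delta_{P(x_i)} .$$

If the crowded terms are restored, $\hat\nu_r(\xi)$ becomes an average of $N_1$ i.i.d. terms with mean $\hat\nu(\xi)$ and with size and variance $O(\ell^{-d})$. By Bernstein's inequality on a net of polynomial size, its deviation is w.h.p. $O(n^{-1/4}\sqrt{\log N})$ on $|\xi|\le\delta^{-2}$. By Step 1, the crowded terms contribute $O(n^{-1/2}\log^2N)$. Thus

$$|\hat\nu_r(\xi)-\hat\nu(\xi)|\le\varepsilon:=n^{-1/5}\qquad\text{for }|\xi|\le\delta^{-2}.$$

In particular, $\nu_r$ has mass at most $2$. On the same range,

$$\Big|\prod_r\hat\nu_r-\hat\nu^T\Big|\le T\varepsilon(|\hat\nu|+\varepsilon)^{T-1}\le C\big(\varepsilon|\hat\nu|^{T-1}+\varepsilon^T\big).$$

Let $\Gamma$ be a smooth probability density supported in the unit ball of $\mathbb R^D$, and let $\Gamma_\delta=\delta^{-D}\Gamma(\cdot/\delta)$. Put $F=\nu_1*\cdots*\nu_T*\Gamma_\delta$. Fourier inversion gives

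$$\|F-F_0*\Gamma_\delta\|_\infty\le C\varepsilon\int|\hat\nu|^{T-1}+C\varepsilon^T\delta^{-D}+C\delta^{-D}\int_{|\xi|>1/\delta}|\hat\Gamma|\ \longrightarrow\ 0 .$$

On $|y-y_*|\le R$, the function $F_0*\Gamma_\delta$ is bounded below by a positive constant. So $F(y)>0$ there, which means that $\nu_1*\cdots*\nu_T$ has an atom within $\delta$ of $y$. This is the claim.

*Step 3. Integer masses.* Join two cells when their centers are within $4\ell$. This graph has bounded degree, and it is connected because $\mathcal M$ is. Fix a rooted spanning tree.

For each $a$, start from the measures $\tau_{a,Q}=N\theta_a\mathbf 1_Q\,dV$ and process the non-root cells from the leaves upward. If the current mass of a cell with center $z$ has fractional part $\varrho$, subtract $\varrho\delta_z$ from its measure and add $\varrho\delta_z$ to that of its parent.

The resulting signed measures still sum to $N\theta_a\,dV$. All have integer mass, the root included, since the total is an integer. Each has been changed by a measure of total variation $O(1)$ supported within $4\ell$ of its center.

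*Step 4. A fractional assignment.* Fix $Q$. Let $U$ consist of the indices with $x_i\in Q$ that are neither crowded nor in a reserve. W.h.p., only $O(n^{1/2})$ samples of $Q$ are excluded. Define

$$Y_a=\int\bar P\,d\tau_{a,Q}-(T,y_*)-\mathbf 1_{\{a=0\}}\sum_{x_i\in Q\text{ crowded}}\bar P(x_i).$$

Its first coordinate is an integer, and $Y_a=N\int_Q\bar P\theta_a\,dV+O(\log^2N)$. We claim that there are $w_{a,i}\ge0$ with

$$\sum_aw_{a,i}\le1\quad(i\in U),\qquad\sum_{i\in U}w_{a,i}\bar P(x_i)=Y_a\quad(0\le a\le J).\tag{A.2}$$

The attainable right-hand sides form a compact convex set. Its support function at $\xi=(\xi_0,\dots,\xi_J)$ is $\sum_{i\in U}\pi_\xi(x_i)$, where

$$\pi_\xi=\max\{0,\ \xi_0\cdot\bar P,\ \dots,\ \xi_J\cdot\bar P\}.$$

By Bernstein's inequality on a net, this sum is w.h.p. $N\int_Q\pi_\xi\,p\,dV+o(n)$, uniformly over unit vectors $\xi$. Pointwise,

$$\pi_\xi p-\sum_a(\xi_a\cdot\bar P)\theta_a=\pi_\xi\Big(p-\sum_a\theta_a\Big)+\sum_a(\pi_\xi-\xi_a\cdot\bar P)\theta_a\ \ge\ c_0\max_a|\xi_a\cdot\bar P|.$$

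Since $Q\supset B(z,\ell)$ and norms on polynomials of bounded degree are equivalent, $N\int_Q\max_a|\xi_a\cdot\bar P|\,dV\ge cn$. So the support function exceeds $\sum_a\xi_a\cdot Y_a$ for every unit $\xi$, and (A.2) is solvable.

*Step 5. Rounding.* Add the slack variables $w_{*,i}=1-\sum_aw_{a,i}$ and take a vertex of the polytope (A.2). There are $|U|+(J+1)(D+1)$ equality constraints, so a vertex has at most that many nonzero coordinates. Hence at most $(J+1)(D+1)$ indices are split between several labels. Give each unsplit index its label.

The total weight that class $a$ receives from the split indices is an integer, and these integers sum to at most the number of split indices. Give each class that many split indices, disjointly. The sum of $\bar P$ over class $a$ is now $Y_a-(0,E_a)$ with $|E_a|\le R$.

Add to class $a$ the $T$ reserve points that Step 2 provides for $y=y_*+E_a$. Add the crowded points to class $0$. Doing this in every cell defines the sets $S_a$, and

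$$\Big|\sum_{i\in S_a,\ x_i\in Q}\bar P(x_i)-\int\bar P\,d\tau_{a,Q}\Big|\le\delta .$$

Finally, let $\|g\|_{C^{2J}}\le1$. On $\bar B(z,4\ell)$, Taylor's formula gives $g=\xi\cdot\bar P+O(\ell^{2J})$ for some $|\xi|\le C$. The sum of $g$ over class $a$ in $Q$ therefore differs from $\int g\,d\tau_{a,Q}$ by $O(n\ell^{2J})$. Summing over the cells and dividing by $N$ proves (4). ∎

## Appendix B. Proofs in Section 3

### B.1 Proof of Theorem 3.1

We may assume $\eta<1/d$. With $\alpha$ from Assumption 3, put

$$K=\frac{4+2\alpha}{1-\alpha}>4,\qquad\lambda=N^{\eta/(2K)},$$

so that $\ell_K^2=N^{-2/d+\eta}$. Choose a constant $J\ge2$ with

$$\lambda^{-2J}\le N^{-(d+4)/d}.\tag{B.1}$$

Let $u=u_{\ell_3}$. We work on the events of Lemma 2.1 and Proposition 2.2. In particular, $\|u-p\|_\infty=o(1)$ and $\|u\|_{C^l}\le C\ell_3^{-l}$ for $l\le2J$.

**The classes.** Fix $c_1>0$ with $(J+2)c_1q\le p_{\min}/2$. For a large constant $B$, let $b_1=1$ and $b_a=aB$ for $2\le a\le J$. We choose $\kappa_1,\dots,\kappa_J$ with

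$$\sum_{a=1}^J\kappa_a=1,\qquad\sum_{a=1}^J\kappa_ab_a^{d/2+j}=0\quad(1\le j<J).\tag{B.2}$$

The homogeneous equations read $\sum_{a\ge2}\kappa_aa^{d/2+j}=-\kappa_1B^{-d/2-j}$. Their matrix is of Vandermonde type, invertible and independent of $B$. So (B.2) is solvable for large $B$, and as $B\to\infty$ we have $\kappa_1\to1$ and $\kappa_a\to0$ for $a\ge2$. Fix $B\ge1$ such that

$$\kappa_1>0,\qquad|\kappa_a|\le \frac{c_1\min q}{4p_{\max}}\quad(a\ge2).$$

Put $\kappa_0=0$, and define

$$\theta_a=(c_1+\epsilon_a)q+\kappa_a\big(u-(J+2)c_1q\big),\qquad0\le a\le J,$$

where $\epsilon_a\in[0,C/N]$ makes $N\int\theta_a\,dV$ an integer. For large $N$ we have $0\le u-(J+2)c_1q\le2p_{\max}$. Hence $\theta_a\ge c_0:=\frac12c_1\min q$. Moreover,

$$\theta_*:=u-\sum_{a=0}^J\theta_a=\Big(c_1-\sum_a\epsilon_a\Big)q,$$

so $\sum_{a=0}^J\theta_a\le p-c_0$ for large $N$.

Proposition 2.2 now gives $S_0,\dots,S_J$. Let $S_*$ be the set of remaining indices, and call the elements of $S_0$ hubs. With $\kappa_*=0$, every $a\in\{0,\dots,J,*\}$ satisfies

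$$\theta_a=\kappa_au+e_aq,\qquad\text{with constants }|e_a|\le C\text{ and }e_0\ge c_1 .$$

**The bandwidths.** Put

$$t_0=\ell_K^2,\qquad t_a=b_a\ell_2^2\quad(1\le a\le J),\qquad t_*=\ell_4^2.$$

Give the hubs the bandwidth $\ell_K$. For $a\ne0$, give $S_a$ a bandwidth $\sigma^{(a)}<\ell_K$ with $\phi(\ell_K,\sigma^{(a)})^2=t_a$. It exists by continuity and Assumption 3(i). Every edge between a hub and $S_a$ then has squared scale $t_a$.

For $a\ne0$, Assumption 3(ii) gives $c(\sigma^{(a)}/\ell_K)^\alpha\le\lambda^{4-K}$. Since $K+(4-K)/\alpha=-2$, this yields $\sigma^{(a)}\le C\ell_{-2}$. Also $\phi\le C\max$, because $\phi(1,\cdot)$ is bounded on $(0,1]$. Distinct non-hubs are uncrowded, so they are at least $\ell_{-1}$ apart. Therefore

$$W_{ij}\le Ce^{-c\lambda^2}=O(\lambda^{-2J})\qquad(i\ne j,\ \ i,j\notin S_0).\tag{B.3}$$

**Sums over a class.** Let $x\in\mathcal M$, let $f$ be a test polynomial, and put

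$$g_a(y)=k_0(\|x-y\|^2/t_a)\,(f(y)-f(x)).$$

By (A.1), $\|g_a\|_{C^{2J}}\le Ct_a^{-J}$. Since $t_a\ge\ell_2^2$, (4) gives, for every $a$ and every $0\le b\le J$,

$$\frac1N\sum_{j\in S_b}g_a(x_j)=\int g_a\theta_b\,dV+O(\lambda^{-2J}).\tag{B.4}$$

This also holds for $a=b=*$. Indeed, Lemma 2.1(i) gives $\int g_*\,d\mu_N=\int g_*u\,dV+O((\ell_3/\ell_4)^{2J})$, and we subtract (B.4) for $b=0,\dots,J$.

Lemma D.1, with $s=3$, gives

$$\int g_aq\,dV=t_a^{d/2+1}\Big(\frac{m_2}2q(x)\mathcal A_qf(x)+O(t_a)\Big).\tag{B.5}$$

Next apply Lemma D.1 to $u$, with $s=2J-1$. By (B.2), every term of the expansion cancels in the following sum, and only the remainder is left:

$$\sum_{a=1}^J\kappa_a\int g_au\,dV=O\big(\ell_2^{d+2J}\ell_3^{-(2J-1)}\big)=O(\lambda^{-2J}).\tag{B.6}$$

By (B.1), $\lambda^{-2J}\le t_a^{d/2+2}$ for every $a$.

**The rows.** We claim that for every $i$ there is $Z_i>0$, independent of $f$, such that

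$$\frac1N\sum_jW_{ij}(f(x_j)-f(x_i))=Z_i\big(\mathcal A_qf(x_i)+O(t_0)\big).\tag{B.7}$$

Take $x=x_i$. Suppose first that $i\in S_a$ with $a\ne0$. By (B.3) and (B.4) with $b=0$, the left side is $e_0\int g_aq\,dV+O(\lambda^{-2J})$. So (B.5) gives (B.7) with $Z_i=\frac{m_2}2q(x_i)e_0t_a^{d/2+1}$.

Suppose now that $i$ is a hub. By (B.4) with $b=a$, followed by (B.6), the left side is

$$\sum_a\int g_a\theta_a\,dV+O(\lambda^{-2J})=\sum_ae_a\int g_aq\,dV+O(\lambda^{-2J}).$$

Take $Z_i=\frac{m_2}2q(x_i)\sum_ae_at_a^{d/2+1}$. Since $e_0\ge c_1$ and $t_a=o(t_0)$ for $a\ne0$, we have $Z_i\ge ct_0^{d/2+1}$. So (B.5) again gives (B.7).

Apply (B.7) to $f=\|\cdot-x_i\|^2$, for which $\mathcal A_qf(x_i)=2d$. It shows that the denominator in (3) is $NZ_i(2d+O(t_0))>0$. Therefore $L_\sigma f(x_i)=\mathcal A_qf(x_i)+O(t_0)$ for all $f\in\Pi$ and all $i$. Since $t_0=N^{-2/d+\eta}$, Lemma D.2 finishes the proof. ∎

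### B.2 Proof of Theorem 3.2

We first construct a pilot estimator, which need not be a positive stencil. Put $T=15d$, and use Section 2.1 with $J=\max\{s,6dT\}$. For a function $w$, define

$$E_h[w]f(x)=\frac2{m_2}\sum_{a=1}^J\zeta_a(ah^2)^{-d/2-1}\int k_0\Big(\frac{\|x-y\|^2}{ah^2}\Big)(f(y)-f(x))\,w(y)\,d\mu_N(y).$$

If $w\,d\mu_N$ is replaced by $g\,dV$, where $g\in C^l$ and $2\le l\le2J+1$, then by Lemma D.1 this expression equals

$$g\Delta f+2\nabla g\cdot\nabla f+O(h^{l-1}\|g\|_{C^l}).\tag{B.8}$$

The estimates below hold w.h.p., uniformly over $x\in\mathcal M$ and $f\in\Pi$.

*Step 1. Estimating $\mathcal L_{p,2}$.* Let $h=(\log N/N)^{1/(2s+d)}$, so that $v_h=h^s$. Lemma 2.1(ii) and (B.8) with $g=p$ give

$$E_h[1]f/u_h=\mathcal L_{p,2}f+O(h^{s-1}).$$

*Step 2. Estimating $\Delta$.* For $0\le j\le T$, put $h_j=N^{-(1+j/T)/(4d)}$ and $U_j=u_{h_j}$. By Lemma 2.1, $\|U_j-p\|_\infty\le CN^{-1/(5d)}$. Define

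$$\Xi_0=1,\qquad\Xi_j=\prod_{r=1}^j\Big(1-\frac{U_r}{U_0}\Big),\qquad w=\frac1{U_0}\sum_{j=0}^{T-1}\Xi_j .$$

Let $g$ satisfy $\|g\|_{C^l}\le Ch_0^{-l}$ for $l\le2J$. Then $\|g\,\Xi_j/U_0\|_{C^{2J}}\le Ch_j^{-2J}$. Lemma 2.1(i) is deterministic, so it applies to this data-dependent function. With bandwidth $h_{j+1}$, it gives

$$\int\frac{g\,\Xi_j}{U_0}\,d\mu_N=\int g\,(\Xi_j-\Xi_{j+1})\,dV+O\big((h_{j+1}/h_j)^{2J}\big).$$

The error here is $O(N^{-3})$, and so is $\|\Xi_T\|_\infty$. Summing over $j$ gives

$$\int gw\,d\mu_N=\int g\,dV+O(N^{-3}).$$

By (A.1), this applies to the integrands in $E_{h_0}[w]$. Using (B.8) for the constant function $1$, we obtain

$$E_{h_0}[w]f=\Delta f+O(h_0^{2J}+h_0^{-d-2}N^{-3})=\Delta f+O(N^{-2}).$$

*Step 3. Fitting the bandwidths.* Put

$$\hat{\mathcal L}f=(1-\beta/2)\,E_{h_0}[w]f+(\beta/2)\,E_h[1]f/u_h,$$

and set it to zero if a denominator vanishes at a sample. Its values at the samples are computed from the data. By Steps 1 and 2, it differs from $\mathcal L_{p,\beta}f$ by $O(N^{-2}+|\beta|h^{s-1})$. Define

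$$\Phi(\sigma)=\max_{i\le N}\max_{f\in\Pi}|L_\sigma f(x_i)-\hat{\mathcal L}f(x_i)|.$$

Enumerate the vectors with positive rational entries. Let $\hat\sigma$ be the first one at which $\Phi$ is within $N^{-2}$ of its infimum over such vectors. This rule is measurable.

Let $\sigma^*$ be given by Theorem 3.1 for $q=p^{\beta/2}$. The denominators in (3) are positive at $\sigma^*$, so $\Phi$ is continuous there. Hence $\Phi(\hat\sigma)\le\Phi(\sigma^*)+N^{-2}$. The triangle inequality and Lemma D.2 give (5). All constants in these proofs depend on $p$ only through $\Lambda$. ∎

## Appendix C. Proofs in Section 4

### C.1 Proof of Theorem 4.1

It suffices to treat $\gamma_d<\gamma<2/d$. Put $\delta=N^{-\gamma}$, $h=C_1\sqrt\delta$ and $n=C_2Nh^d$, where $C_1$ and $C_2$ are large constants. Then $h\to0$, and $n$ grows like a positive power of $N$.

*Step 1. One row has a fixed bandwidth.* Take $i$ with the largest $\sigma_i$ if $\phi=\max$, and with the smallest if $\phi=\min$. Its row has the form

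$$A_j=Ze^{-\tau r_j^2},\qquad r_j=\|x_j-x_i\|,\qquad \tau=\sigma_i^{-2}.$$

Call a pair $(i,\tau)$ *accurate* if, for some $Z\ge0$, this row approximates $\Delta f(x_i)$ within $\delta$ whenever $\|f\|_{C^4}\le1$. By a union bound, it suffices to show that for fixed $i$ an accurate $\tau$ exists with probability $o(1/N)$.

For $j\ne i$, write the projection of $x_j-x_i$ onto $T_{x_i}S^d$ as $\rho_j\omega_j$, where $|\omega_j|=1$ and $\rho_j=r_j\sqrt{1-r_j^2/4}$. Outside an event of probability $o(1/N)$:

(a) at most $n$ of the $r_j$ are at most $h$;

(b) $\rho_j\ge1/N$ for all $j\ne i$;

(c) the numbers $r_j^2$ are $N^{-4}$-separated.

Indeed, (a) follows from Chernoff's bound. Property (b) fails with probability $O(N^{1-d})$. Property (c) fails with probability $O(N^{-2})$, because $r_j^2$ has a bounded density.

We condition on $x_i$ and on distances satisfying (a)–(c). The $\omega_j$ are then independent and uniform on the unit sphere of $T_{x_i}S^d$.

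*Step 2. An accurate row has a small random sum.* Test the row on $\langle e,\cdot-x_i\rangle$ for a unit tangent vector $e$, on its square, and on $\|\cdot-x_i\|^4$. Their Laplacians at $x_i$ are $0$, $2$ and $0$. Thus, uniformly in $e$,

$$\Big|\sum_jA_j\rho_j\omega_j\Big|\le C\delta,\qquad\sum_jA_j\rho_j^2\langle e,\omega_j\rangle^2=2+O(\delta),\qquad\sum_jA_jr_j^4\le C\delta .$$

Summing the second relation over an orthonormal basis gives $\sum_jA_j\rho_j^2=2d+O(\delta)$. Taking $e=\omega_j$ gives $A_j\rho_j^2\le2+O(\delta)$ for each $j$. By the third relation, the indices with $r_j>h$ contribute at most $1/2$ to $\sum_jA_j\rho_j^2$, once $C_1$ is large.

Now delete any two indices. Since $d\ge3$, the remaining indices with $r_j\le h$ still contribute at least $1$. By (a) and the Cauchy–Schwarz inequality, the remaining entries of the vector $(A_j\rho_j)_j$ have Euclidean norm at least $1/(h\sqrt n)$.

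For a vector $a$, let $b(a)$ be its norm after its two entries of largest modulus are deleted. This is the distance from $a$ to the set of 2-sparse vectors, so $b$ is 1-Lipschitz. Put $V(a)=\sum_ja_j\omega_j$, and let $a(\tau)$ be the unit vector proportional to $(\rho_je^{-\tau r_j^2})_j$. For an accurate $\tau$, we obtain

$$|V(a(\tau))|\le\varepsilon\,b(a(\tau)),\qquad b(a(\tau))\ge N^{-2},\qquad\text{where }\varepsilon=C\delta h\sqrt n.\tag{C.1}$$

For the second inequality we used $1/(h\sqrt n)\ge N^{-1/2}$, and $\sum_jA_j\rho_j\le N\sum_jA_j\rho_j^2\le CN$, which follows from (b).

The number $\varepsilon$ is a constant times $N^{1/2-\gamma(d+6)/4}$. The range of $\gamma$ therefore gives, for some $c>0$ and large $N$,

$$N^{-1}\le\varepsilon\le N^{-1/(d-1)-c}.\tag{C.2}$$

*Step 3. The curve $a(\tau)$ is short.* Put $g_j=r_j^2-\min_{k\ne i}r_k^2\in[0,4]$. By (b), $a_j(\tau)\le Ne^{-\tau g_j}$. With (c), this gives $b(a(\tau))\le N^{3/2}e^{-N}$ for $\tau>N^5$. So (C.1) forces $\tau\le N^5$.

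Differentiation shows that $\|a'(\tau)\|^2$ is the variance of $g_j$ under the weights $a_j(\tau)^2$. It is thus at most $\sum_ja_j^2g_j^2$. The terms with $\tau g_j\le3\log N$ contribute at most $9\tau^{-2}\log^2N$. The others contribute at most

$$N^3\tau^{-2}\sup_{y\ge3\log N}y^2e^{-2y}\le\tau^{-2}.$$

Hence $\|a'(\tau)\|\le\min\{4,\,C\tau^{-1}\log N\}$, and the curve $\mathcal C=a([0,N^5])$ has length at most $C\log^2N$.

Apply Hoeffding's inequality to all pairs of points in an $N^{-10}$-net of $\mathcal C$, and use $|V(a)|\le\sqrt N\|a\|$ to pass to the whole curve. W.h.p.,

$$|V(a)-V(\tilde a)|\le\|a-\tilde a\|\log N+N^{-9}\qquad\text{for all }a,\tilde a\in\mathcal C.\tag{C.3}$$

*Step 4. Union bound.* For each dyadic $b_0\in[N^{-2}/2,1]$, take an $\varepsilon b_0$-net of $\mathcal C$ with at most $C\log^2N/(\varepsilon b_0)$ points. These nets depend only on the distances.

Suppose that (C.1) and (C.3) hold, and that $b_0\le b(a(\tau))\le2b_0$. The nearest point $\tilde a$ of the corresponding net then satisfies

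$$b(\tilde a)\ge b_0/2,\qquad|V(\tilde a)|\le2\varepsilon b_0\log N.$$

By Lemma D.3, this has probability at most $C\varepsilon^db_0\log^{d+1}N$ for each $\tilde a$. Summing over the net and over the $O(\log N)$ values of $b_0$ gives $C\varepsilon^{d-1}\log^{d+4}N$. By (C.2), this is $o(1/N)$. ∎

### C.2 Proof of Theorem 4.2

(i) Let $r=\min_{j\ne1}\|x_j-x_1\|$. A union bound gives $r\ge cN^{-1/d}$ with probability at least $1/2$. Put $f_k=\|\cdot-x_1\|^k$. Positivity gives $Lf_4(x_1)\ge r^2Lf_2(x_1)$, whereas $\mathcal A_qf_4(x_1)=0$ and $\mathcal A_qf_2(x_1)=2d$. Hence

$$C\,\mathrm{Err}\ge r^2(2d-C\,\mathrm{Err}),$$

which implies $\mathrm{Err}\ge cr^2$.

(ii) Let $h=(\log N/N)^{1/(2s+d)}$, and take $M\ge ch^{-d}$ disjoint balls $B(z,h)$. For each, choose a smooth $\psi_z$ supported in $B(z,h)$ such that

$$\int\psi_z\,dV=0,\qquad\|\psi_z\|_{C^l}\le Ch^{-l}\quad(l\le s),\qquad|\nabla\psi_z|\ge c/h\ \text{ on }B(z,h/4).$$

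For example, cut off the first normal coordinate divided by $h$, and correct its integral with a bump outside $B(z,h/2)$.

Let $p_0$ be the uniform density and put $p_z=p_0+\epsilon h^s\psi_z$. For a small constant $\epsilon$, we have $p_z\in\mathcal P_s(\Lambda)$ and

$$\mathrm{KL}(p_z^{\otimes N}\,\|\,p_0^{\otimes N})\le C\epsilon^2Nh^{2s+d}=C\epsilon^2\log N .$$

By Fano's inequality, any estimator of $z$ errs with average probability at least $1-(C\epsilon^2\log N+\log2)/\log M$. This is at least $1/2$ when $\epsilon$ is small.

Let $\hat z$ minimize $\mathrm{Err}(L,\mathcal L_{p_z,\beta})$ over $z$. Under $p_z$, the ball $B(z,h/4)$ contains a sample with probability $1-o(1)$. At that sample, the drifts of $\mathcal L_{p_z,\beta}$ and $\mathcal L_{p_{z'},\beta}$ differ by at least $ch^{s-1}$ for every $z'\ne z$. A linear test function detects this difference. On this event, $\mathrm{Err}(L,\mathcal L_{p_z,\beta})<c'h^{s-1}$ with $c'$ small forces $\hat z=z$. The claim follows. ∎

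## Appendix D. Technical lemmas

The first lemma is a higher-order form of the expansion in [3]. Define

$$G_tg(x)=t^{-d/2}\int k_0\Big(\frac{\|x-y\|^2}t\Big)g(y)\,dV(y),\qquad H_t(g,f)(x)=G_t\big(g\cdot(f-f(x))\big)(x).$$

**Lemma D.1.** Let $s\ge1$ be an integer, let $g\in C^s$, and let $f$ be a test polynomial. Uniformly over $x\in\mathcal M$ and $0<t\le1$,

$$G_tg=m_0g+\sum_{1\le j<s/2}t^jD_jg+O(t^{s/2}\|g\|_{C^s}),$$

$$H_t(g,f)=\sum_{1\le j\le s/2}t^jB_j(g,f)+O(t^{(s+1)/2}\|g\|_{C^s}).$$

The functions $D_jg$ and $B_j(g,f)$ do not depend on $t$, and $B_1(g,f)=\frac{m_2}2(g\Delta f+2\nabla g\cdot\nabla f)$.

*Proof.* In normal coordinates, $\|\exp_xv-x\|^2=|v|^2+O(|v|^4)$. By Taylor's formula with integral remainder, this function equals $v^\top Q_x(v)v$, where $Q_x$ is smooth, symmetric and equal to $I+O(|v|^2)$.

Hence $w=Q_x(v)^{1/2}v=v+O(|v|^3)$ is a coordinate system near $x$. By compactness, its radius and its derivative bounds are uniform in $x$. In these coordinates, $\|y-x\|=|w|$ and $dV=(1+O(|w|^2))\,dw$.

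Expand $g\,dV/dw$ to degree $s-1$, with remainder $O(|w|^s\|g\|_{C^s})$. Since $f-f(x)$ is smooth and vanishes at $w=0$, its product with $g\,dV/dw$ is a polynomial of degree at most $s$ plus $O(|w|^{s+1}\|g\|_{C^s})$.

Discarding the region outside the chart, and extending the polynomial integrals to $\mathbb R^d$, costs $O(e^{-c/t}\|g\|_{C^s})$. Against $t^{-d/2}k_0(|w|^2/t)$, a monomial of degree $k$ integrates to a multiple of $t^{k/2}$, which is zero for odd $k$. This gives both expansions. The quadratic part of the product is

$$\tfrac12g\,w^\top\nabla^2f\,w+(\nabla g\cdot w)(\nabla f\cdot w),$$

and its integral gives $B_1$. ∎

**Lemma D.2.** For a positive stencil $L$, let $e=\max_i\max_{f\in\Pi}|Lf(x_i)-\mathcal A_qf(x_i)|$. Then $ce\le\mathrm{Err}(L,\mathcal A_q)\le Ce$.

*Proof.* The first inequality holds because $\Pi$ is finite. For the second, let $\|f\|_{C^4}\le1$. Extend $f$ through a tubular neighborhood to a function on $\mathbb R^m$ with $C^4$ norm at most $C$. Let $f_0$ be its cubic Taylor polynomial at $x_i$, and put $g=\|\cdot-x_i\|^4$.

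Both $f_0$ and $g$ are test polynomials. We have $|f-f_0|\le Cg$ and $\mathcal A_q(f-f_0)(x_i)=\mathcal A_qg(x_i)=0$. By positivity,

$$|L(f-f_0)(x_i)|\le CLg(x_i)\le Ce.$$

The error on $f_0$ is also at most $Ce$. ∎

**Lemma D.3.** Let $d\ge3$, and let the $\omega_j$ be independent and uniform on $S^{d-1}$. Let $a$ be a unit vector with $b=b(a)>0$, in the notation of Appendix C.1. Then, for $\epsilon>0$,

$$\Pr\Big(\Big|\sum_ja_j\omega_j\Big|\le\epsilon\Big)\le C\epsilon^d\,b^{-(d-1)}\log(1+1/\epsilon).$$

*Proof.* The characteristic function of $\omega_j$ is $1-|\xi|^2/(2d)+O(|\xi|^4)$ near zero. It has modulus below one away from zero, and is $O(|\xi|^{-(d-1)/2})$ at infinity. For a small $c>0$, its modulus is therefore at most $(1+c|\xi|^2)^{-(d-1)/4}$.

Sort the $|a_j|$ in decreasing order and deal them cyclically into three groups. The first group has squared norm at least $1/3$. Each of the other two has squared norm at least $b^2/3$. Within a group, use $\prod_j(1+ca_j^2|\xi|^2)\ge1+c|\xi|^2\sum_ja_j^2$. Since $d\ge3$, the sum $V=\sum_ja_j\omega_j$ satisfies

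$$|\mathbb Ee^{i\xi\cdot V}|\le C|\xi|^{-1}(1+b|\xi|)^{-(d-1)}.$$

Esseen's inequality [20] states that any random vector $V$ in $\mathbb R^d$ satisfies

$$\Pr(|V|\le\epsilon)\le C_d\,\epsilon^d\int_{|\xi|\le1/\epsilon}|\mathbb Ee^{i\xi\cdot V}|\,d\xi.$$

In polar coordinates, the integral is at most $Cb^{-(d-1)}\log(1+b/\epsilon)$. Since $b\le1$, the lemma follows. ∎
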